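# Which Target Populations Admit Doubly Robust Estimation? A Sharp Smoothness Criterion When the Outcome Model May Be Reparametrized

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted average treatment effect (WATE) averages the conditional treatment effect with weight $h(\pi)$, where $\pi$ is the propensity score. Tao and Fu gave a doubly robust estimator for affine $h$. We determine how far this restriction can be relaxed if the outcome model may take any form that leaves the propensity score unrestricted at some fixed, nonconstant conditional treatment effect. We assume strict overlap and real outcomes with bounded second moments. Double robustness means uniform consistency when either working model holds.

We prove that, at every level of overlap, a single outcome model can be paired with every working propensity score if and only if $h$ is positive and has a locally square-integrable second derivative. Entropy and beta weights qualify, while matching weights and trimming do not. The construction uses a new outcome nuisance function for which the bias of subclassification is exactly a product of two errors. The resulting estimator is root-$n$ consistent for dyadic step-function working models. A convergence rate valid for every working propensity score, however slow, is attainable only if $h(p)$ or $p(1-p)/h(p)$ is affine.

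## 1 Introduction

A treatment comparison refers to a population, and in observational studies that population is often described through the propensity score $\pi$. Reweighting the covariate distribution by a target function $h(\pi)$ gives the weighted average treatment effect (WATE) [1]. The choices $h(p)=1$, $p$ and $1-p$ give the average effects for everyone (ATE), for the treated (ATT) and for the controls (ATC). Other choices emphasize subjects who could have received either treatment. They include overlap weights [2, 3], matching weights [4], entropy weights [5], beta weights [6], and hard or smooth trimming [2, 7].

Tao and Fu [8] constructed a WATE estimator that is consistent if either the propensity score model or the outcome regression model is correct, provided that $h$ is affine. They also observed that their augmented estimator lacks this property for overlap weights. Wang, Liu and Yang [9] later obtained efficient estimators for smooth $h$ under rate conditions. Their remainder contains a term quadratic in the propensity score error, so an accurate outcome model cannot compensate for a wrong propensity score model. Their survey of common weights lists doubly robust estimators only for the ATE, ATT and ATC.

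Double robustness depends, however, on which feature of the outcome distribution is modeled. For a conditional odds ratio, it fails in the obvious parametrization and holds in another [10, 11, 12]. Richardson, Robins and Wang [13] keep the conditional effect as a parameter and redesign the accompanying nuisance function. Overlap weights are another instance, since the estimating equation of the partially linear model is doubly robust with a regression that pools the two arms [10, 14]. General criteria describe functionals with a mixed bias property [15], or estimating functions under a given parametrization [16]. To our knowledge, they do not determine which WATEs become doubly robust under some choice of outcome model.

In this paper, we answer that question for outcome models that leave the propensity score unrestricted at a fixed, nonconstant conditional treatment effect. Under strict overlap and a second moment bound, with uniform consistency as the criterion, target functions fall into three classes.

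1. If $h$ is positive and either $h(p)$ or $p(1-p)/h(p)$ is affine, one outcome model gives root-$n$ double robustness with every working propensity score. This follows from [8] and a small extension of the partially linear estimating equation.
2. For every other positive $h$ with a locally square-integrable second derivative, one outcome model still gives double robustness with every working propensity score. The rate is root-$n$ for dyadic step functions. No outcome model gives a rate valid for all working propensity scores.
3. For all remaining $h$, once the permitted range of propensity scores is wide enough, no outcome model is doubly robust even with all dyadic step functions.

The last two statements are our contribution. The lower bounds cover all estimators and allow the outcome model to depend on the true propensity score in an arbitrary way.

Section 2 gives the definitions, the construction and the lower bounds. Section 3 applies them to common target populations, and Section 4 discusses their limitations. The longer proofs are in the Appendix.

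## 2 Weighted average treatment effect (WATE)

### 2.1 Definition and identifiability

We observe $n$ independent copies of $(X,A,Y)\in[0,1]^d\times\{0,1\}\times\mathbb R$. Write $\pi(X)=\Pr(A=1\mid X)$, $m_a(X)=E(Y\mid A=a,X)$ and $\Delta=m_1-m_0$. Under consistency, ignorability and positivity, $\Delta$ is the conditional treatment effect and the WATE is
$$
\tau_h=\frac{E\{h(\pi)\Delta\}}{E\{h(\pi)\}}.
$$
Throughout, $h:(0,1)\to[0,\infty)$ is Borel, locally bounded and not identically zero.

For $0<\epsilon<1/2$, put $I_\epsilon=[\epsilon,1-\epsilon]$. Let $\mathcal P(\epsilon,M)$ contain the laws with $\pi\in I_\epsilon$, $EY^2\le M$ and $Eh(\pi)>0$. Working propensity scores also take values in $I_\epsilon$. We write $\|\cdot\|$ for the $L^2$ norm and $c$ for constants that may change between lines.

Define
$$
H(p)=\frac{h(p)}{p(1-p)},\qquad w(a,p)=H(p)(a-p),
$$
and put $G=1/H$ where $h>0$. The function $w$ is the usual signed inverse probability weight. For every number $t$,
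$$
E\{w(A,\pi)(Y-tA)\mid X\}=h(\pi)(\Delta-t).\tag{1}
$$

Halve the unit cube repeatedly, cycling through the coordinates, and call the resulting sets *cells*. The $2^j$ cells of generation $j$ form the partition $\mathcal Q_j$. A *subclassification* is any finite partition into cells, and a *step function* is constant on the cells of some subclassification. We write $f_C=E\{f(X)\mid X\in C\}$, and $f_{\mathcal Q}$ for the function equal to $f_C$ on each $C\in\mathcal Q$.

**Definition.** An *outcome model* is any set $\mathcal M$ of laws. For a given $\epsilon$, it is *variation independent* if there are a constant $M_0$ and a function $\Delta\in L^2[0,1]^d$, not almost everywhere constant, with the following property. For every Borel $\pi:[0,1]^d\to I_\epsilon$, the model contains a law $P_\pi$ with uniform $X$, propensity score $\pi$, conditional effect $\Delta$, independent standard normal errors $Y-m_A(X)$, and $EY^2\le M_0$.

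An ordinary regression model that allows effect modification has this property. The definition is much broader, because the baseline $m_0$ under $P_\pi$ may depend on the whole function $\pi$, even discontinuously. Normal errors are available in any model that restricts only conditional means. A nonconstant $\Delta$ is required because otherwise the target population is irrelevant.

For a working propensity score $\pi^*$, let
$$
R_n(\mathcal M,\pi^*;M)=\inf_T\sup_P E_P|T-\tau_h(P)|.
$$
The infimum is over all estimators. The supremum is over laws in $\mathcal P(\epsilon,M)$ with uniform $X$ that either belong to $\mathcal M$ or have propensity score $\pi^*$. We call $\mathcal M$ *doubly robust with* $\pi^*$ if this risk tends to zero for every $M$. Fixing the covariate law and using a single working propensity score strengthens the lower bounds. Our estimator needs neither restriction.

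Both uniformity and the pairing with many $\pi^*$ are needed for the question to have content. Pointwise consistency can be obtained from universally consistent regression estimators, so we require uniformity, as do Robins and Ritov [17]. An outcome model tailored to one $\pi^*$ could simply consist of the laws at which weighting by $\pi^*$ happens to be unbiased.

### 2.2 Estimation of the WATE with a smooth target function

In this section we assume the following.

**Condition (S).** The function $h$ is positive and differentiable on $(0,1)$, $h'$ is locally absolutely continuous, and $h''$ is locally square integrable.

Then $G$ also satisfies (S). Put
$$
F=h(\pi)(\Delta-\tau_h),\qquad \mu=E(Y-\tau_hA\mid X)=m_0+\pi(\Delta-\tau_h),
$$
so that $EF=0$. On each cell of positive probability, the law of total covariance gives
$$
\operatorname{cov}(A,Y-\tau_hA\mid C)=E\{G(\pi)F\mid C\}+\operatorname{cov}(\pi,\mu\mid C).\tag{2}
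$$
Subclassification divides this covariance by $G(\pi_C)$. We would therefore like the first term to be $G(\pi_C)F_C$. We show that the discrepancy is a covariance between $\pi$ and one function that serves for all cells.

Write $f[x,y]$ and $f[x,y,z]$ for divided differences. If $V$ takes two distinct values $p',p''$ with positive probabilities and has mean $p$, then
$$
Ef(V)-f(p)=f[p',p,p'']\operatorname{var}(V).\tag{3}
$$
For a cell $C$ with halves $C',C''$, define
$$
d_Cf=(f_{C'}-f_C)1_{C'}+(f_{C''}-f_C)1_{C''},
$$
$$
\alpha_C=G[\pi_{C'},\pi_{C''}],\qquad \beta_C=G[\pi_{C'},\pi_C,\pi_{C''}].
$$
If $\pi_{C'}=\pi_{C''}$, set $\alpha_C=G'(\pi_C)$ and $\beta_C=0$. Omit splits in which one half has probability zero.

Put $D_C=\alpha_Cd_CF+\beta_CF_Cd_C\pi$. Writing the mean of a product as a covariance plus a product of means, and using (3), we obtain
$$
\sum_{B\in\{C',C''\}}P(B)G(\pi_B)F_B-P(C)G(\pi_C)F_C=E(D_C\,d_C\pi).\tag{4}
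$$
This suggests the outcome nuisance function
$$
b=\mu+\sum_C D_C.\tag{5}
$$
In the language of dyadic harmonic analysis, the sum is a martingale transform plus a paraproduct [18].

**Proposition 1.** *Assume (S), and let $P\in\mathcal P(\epsilon,M)$ have any covariate law. The series (5) converges in $L^2(P)$. The difference $b-m_0$ depends only on the covariate law, $\pi$ and $\Delta$. It is linear in $\Delta$ and satisfies $\|b-m_0\|\le c\|\Delta\|$, where $c$ depends only on $h$ and $\epsilon$. On every cell of positive probability,*
$$
\operatorname{cov}(A,Y-\tau_hA\mid C)=G(\pi_C)F_C+\operatorname{cov}(\pi,b\mid C).\tag{6}
$$

The proof is in the Appendix. For each covariate law and propensity score, $(m_0,m_1)\mapsto(\Delta,b)$ is thus a bounded linear bijection of $L^2\times L^2$ with bounded inverse. A model for $b$ restricts neither $\pi$ nor $\Delta$. In particular, $\{P:b=b^*\}$ is variation independent for every $b^*\in L^2[0,1]^d$.

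When $G$ is affine, (5) reduces to $b=\mu+G'F$. This gives $b=m_0$ for the ATT and $b=m_1-\tau_h$ for the ATC, matching the single regressions used in Proposition 2 of [8]. For overlap weights it gives $b=\mu$.

Now fix a subclassification $\mathcal Q$ with $N$ cells and a square-integrable working function $b^*$, which may be zero. Let $\hat\pi_i$ be the proportion treated in the cell containing $X_i$, truncated to $I_{\epsilon/2}$. We use the weighting estimator
$$
\hat\tau_h=\frac{\sum_i w(A_i,\hat\pi_i)\{Y_i-b^*(X_i)\}}{\sum_i h(\hat\pi_i)}.
$$
Its population version is
$$
\tau_h^{\mathcal Q}=\frac{E\{w(A,\pi_{\mathcal Q})(Y-b^*)\}}{Eh(\pi_{\mathcal Q})}.
$$
Put $g=b-b^*$. Since $E\{w(A,\pi_{\mathcal Q})A\}=Eh(\pi_{\mathcal Q})$ and $EF=0$, equation (6) gives the exact bias formula
$$
\tau_h^{\mathcal Q}-\tau_h=\frac{E\{H(\pi_{\mathcal Q})(\pi-\pi_{\mathcal Q})(g-g_{\mathcal Q})\}}{Eh(\pi_{\mathcal Q})}.\tag{7}
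$$

**Theorem 2.** *Under (S), the estimator $\hat\tau_h$ has the following properties on $\mathcal P(\epsilon,M)$.*

1. ***Product bound.*** *For every covariate law, with $c$ depending only on $h$ and $\epsilon$,*
$$
E|\hat\tau_h-\tau_h|\le c\left\{\|Y-b^*\|\sqrt{N/n}+\|\pi-\pi_{\mathcal Q}\|\,\|g-g_{\mathcal Q}\|\right\}.
$$
2. ***Double robustness with step-function models.*** *Fix $\mathcal Q$. If either $\pi$ or $b-b^*$ is constant on its cells, then $E|\hat\tau_h-\tau_h|\le c\|Y-b^*\|\sqrt{N/n}$, and $\sqrt n(\hat\tau_h-\tau_h)$ has a centered normal limit.*
3. ***Double robustness with general models.*** *Let $\Pi$ and $\mathcal B$ be totally bounded subsets of $L^2[0,1]^d$. Take $b^*=0$ and $\mathcal Q=\mathcal Q_{j_n}$, where $j_n\to\infty$ and $2^{j_n}=o(n)$. Then $E|\hat\tau_h-\tau_h|\to0$ uniformly over laws whose covariate density has a given upper bound and for which $\pi\in\Pi$ or $b\in\mathcal B$.*

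*Proof.* Write $U=Y-b^*(X)$, so that $|\tau_h^{\mathcal Q}|\le c\|U\|$. As $h$ is bounded below on $I_{\epsilon/2}$,
$$
|\hat\tau_h-\tau_h^{\mathcal Q}|\le c\left|\frac1n\sum_i\{w(A_i,\hat\pi_i)U_i-\tau_h^{\mathcal Q}h(\hat\pi_i)\}\right|.
$$
With $\pi_{\mathcal Q}(X_i)$ in place of $\hat\pi_i$, this average has mean zero and standard deviation at most $c\|U\|/\sqrt n$. Conditioning on the cell counts gives
$$
E\,\frac1n\sum_i\{\hat\pi_i-\pi_{\mathcal Q}(X_i)\}^2\le \frac N{4n}.
$$
Both $w$ and $h$ are Lipschitz on $I_{\epsilon/2}$. By Cauchy–Schwarz, the replacement therefore costs at most $c\|U\|\sqrt{N/n}$. Together with (7), this proves the first property.

In the second property the bias (7) vanishes. With probability tending to one, $\hat\tau_h$ is a continuously differentiable function of the sample means of $1_C$, $A1_C$, $U1_C$ and $AU1_C$ over cells of positive probability. The delta method gives normality.

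For the third property, approximation by step functions on $\mathcal Q_j$ converges uniformly on a totally bounded set. The density bound transfers this convergence to $L^2(P)$. One factor in the product thus tends to zero uniformly, and the other is bounded by Proposition 1. $\Box$

**Remark.** By (7), subtracting $b$ from the outcome makes every subclassification return $\tau_h$, including the one with a single cell. If $d_C\pi\ne0$ for every $C$, this property determines $b$ up to a constant. Indeed, suppose (7) vanishes for all $\mathcal Q$. Refining one cell $C$ indefinitely shows that $\operatorname{cov}(\pi,g\mid C)=0$. Hence $E(d_C\pi\,d_Cg)=0$, and so $d_Cg=0$, for every $C$.

### 2.3 Lower bounds for an arbitrary outcome model

Condition (S) was used to make the series (5) converge. The next theorem shows that no other outcome model or estimator can do without it.

**Theorem 3.** *Suppose $h$ is not identically zero on $I_\epsilon$. If some variation independent outcome model is doubly robust with every step function $\pi^*$, then $h$ satisfies (S) on $(\epsilon,1-\epsilon)$.*

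The proof uses propensity scores that oscillate on many widely separated scales. Each coarsening is a possible working propensity score, and double robustness forces all the coarsened laws to have the same WATE in the limit. This determines how the outcome regression must change between scales. When the propensity score follows a random walk across scales, the resulting variance of the outcome controls an integral of a squared second derivative.

Combining Theorems 2 and 3 gives the characterization.

**Corollary 4.** *Condition (S) holds if and only if, for every sufficiently small $\epsilon$, there is a variation independent outcome model that is doubly robust with every working propensity score.*

Theorem 2 gives no rate for a general working propensity score. Outside two families of target functions, this is also unavoidable.

**Theorem 5.** *Assume (S) and fix $\epsilon$.*

1. *If $h$ or $G$ is affine on $I_\epsilon$, some variation independent outcome model satisfies $\sup_{\pi^*}R_n(\mathcal M,\pi^*;M)=O(n^{-1/2})$ for every $M$.*
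2. *Otherwise, for every variation independent outcome model and every positive sequence $r_n\to0$, there is a Borel working propensity score $\pi^*$ such that*
$$
\limsup_{n\to\infty}R_n(\mathcal M,\pi^*;M_0/\epsilon)/r_n=\infty.
$$

For affine $h$, the first part follows from Theorem 3 of [8] with fixed working regressions having a nonconstant difference. For affine $G$, use the model $\{b=b^*\}$. Substituting $G(\pi)=G(\pi^*)+G'\cdot(\pi-\pi^*)$ gives
$$
E\{w(A,\pi^*)(Y-\tau_hA-b^*)\}=E\{H(\pi^*)(\pi-\pi^*)(b-b^*)\},
$$
so the corresponding estimating equation is unbiased under either model. In both cases the estimator is a ratio of averages of variables with bounded variances, and the mean of the denominator is bounded below. Truncating it to the bounded range of $\tau_h$ gives the stated risk. Theorem 3 and the second part of Theorem 5 are proved in the Appendix.

## 3 Application

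Table 1 classifies the common target populations. We take $\epsilon$ small enough that all trimming thresholds lie inside $(\epsilon,1-\epsilon)$.

**Table 1.** What one variation independent outcome model can achieve with every working propensity score. Here $\Phi$ is the standard normal distribution function and $0<a<1/2$.

| Target population | $h(p)$ | Uniform consistency | Common rate |
|---|---|---|---|
| ATE, ATT, ATC | $1,\ p,\ 1-p$ | Yes | $n^{-1/2}$ |
| Overlap | $p(1-p)$ | Yes | $n^{-1/2}$ |
| Overlap with unequal variances | $\{\sigma_1^2/p+\sigma_0^2/(1-p)\}^{-1}$ | Yes | $n^{-1/2}$ |
| Entropy | $-p\log p-(1-p)\log(1-p)$ | Yes | None |
| Beta | $\{p(1-p)\}^k,\ k>1$ | Yes | None |
| Smooth trimming | $\Phi\{(p-a)/\sigma\}\Phi\{(1-a-p)/\sigma\}$ | Yes | None |
| Matching | $\min(p,1-p)$ | No | – |
| Trimming | $1\{a<p<1-a\}$ | No | – |

The entropy and smooth trimming functions are analytic and not rational, so neither $h$ nor $G$ is affine on any interval. For the beta weights, $h$ is analytic and nonaffine, and $G$ is strictly convex. All three still have the root-$n$ rate with step-function working models. Matching weights fail because of the kink at $1/2$, and trimming fails because $h$ has zeros.

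For a small exact example, take $h(p)=p^2(1-p)^2$. On two equally likely halves of the covariate space, let $\pi=(1/5,3/5)$, $m_0=(0,0)$ and $m_1=(0,13)$. Then $\tau_h=9$, while the unadjusted difference in means is $9.75$. Formula (5) gives $\mu=(-1.8,2.4)$ and $b=(-0.6,1.2)$. With the misspecified intercept-only propensity score model and the correct $b$, the estimator converges to
$$
\left\{\tfrac14(0.6)+\tfrac34(11.8)\right\}-\left\{\tfrac23(0.6)+\tfrac13(-1.2)\right\}=9.
$$
With the same propensity score model and the correct $m_0,m_1$, the augmented estimator of [8] converges to the ATE, which is $6.5$.

## 4 Discussion

Once the outcome model may be reparametrized, the affine condition of Tao and Fu can be weakened to Condition (S) and no further. If a common convergence rate is required, it can be extended only to target functions for which $p(1-p)/h(p)$ is affine.

The construction has practical limitations. In general, $b$ depends on the chosen cells, and its value at one point involves the data distribution elsewhere. A correct model for $m_0,m_1$ need not yield a correct model for $b$, and subject-matter knowledge about $b$ may be hard to obtain. Its variation independence is established for real outcomes and is not claimed for outcomes with a prescribed bounded range.

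Two questions remain open. The first is whether a different construction gives the root-$n$ rate for all sufficiently smooth working propensity scores, which Theorem 5 does not exclude. The second is how the classification changes for binary outcomes.

## Appendix

### Proof of Proposition 1

Differences belonging to distinct cells are orthogonal, so
$$
\Big\|\sum_C\alpha_Cd_CF\Big\|\le\sup_{I_\epsilon}|G'|\,\|F\|,\qquad
\Big\|\sum_C\beta_CF_Cd_C\pi\Big\|^2=\sum_Ca_CF_C^2,
$$
where $a_C=\beta_C^2\|d_C\pi\|^2$. To bound the second sum, put
$$
\Lambda=\int_{I_\epsilon}G''(x)^2\,dx,\qquad \Gamma(p)=\frac12\int_{I_\epsilon}|p-x|\,G''(x)^2\,dx.
$$
On $I_\epsilon$ we have $\Gamma''=(G'')^2$ and $0\le\Gamma\le\Lambda/2$.

A second divided difference is half the average of the second derivative under a probability density determined by the three nodes. Jensen's inequality therefore gives $\beta_C^2\le\frac12\Gamma[\pi_{C'},\pi_C,\pi_{C''}]$. By (3),
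$$
a_C\le\tfrac12\{P(C')\Gamma(\pi_{C'})+P(C'')\Gamma(\pi_{C''})-P(C)\Gamma(\pi_C)\}.
$$
These bounds telescope, so $\sum_{C\subseteq B}a_C\le\Lambda P(B)/4$ for every cell $B$.

We now use the standard proof of the Carleson embedding inequality [18]. Apply the last bound to the maximal cells on which $F_C^2>s$, and then use Doob's inequality:
$$
\sum_Ca_CF_C^2=\int_0^\infty\sum_{C:F_C^2>s}a_C\,ds
\le\frac\Lambda4E\sup_jF_{\mathcal Q_j}^2\le\Lambda\|F\|^2.
$$
Thus $D=\sum_CD_C$ converges in $L^2$ and $\|D\|\le c\|\Delta\|$. The claims about $b-m_0=\pi(\Delta-\tau_h)+D$ follow.

Finally, sum (4) over all cells contained in $C$. Martingale convergence gives $G(\pi_{\mathcal Q_j})F_{\mathcal Q_j}\to G(\pi)F$ in $L^1$. By telescoping and orthogonality,
$$
E\{G(\pi)F\mid C\}-G(\pi_C)F_C=\operatorname{cov}(\pi,D\mid C).
$$
Substitution in (2) proves (6). $\Box$

### A cell on which the effect differs from the WATE

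Both lower bounds use the following observation. Fix $\Delta$, $M_0$ and the laws $P_\pi$ from the definition of variation independence. Let $\pi^\circ$ be a propensity score with $\int h(\pi^\circ)>0$, and put $\tau^\circ=\tau_h(P_{\pi^\circ})$.

Since $\Delta$ is nonconstant, martingale convergence gives cells $S$ with volume $|S|\to0$ whose averages $\Delta_S$ tend to a number other than $\tau^\circ$. Meanwhile $\tau_h(P_\pi)\to\tau^\circ$ uniformly over all $\pi$ equal to $\pi^\circ$ outside $S$. Hence there are $\delta>0$ and arbitrarily small cells $S$ such that $\int_{S^c}h(\pi^\circ)>0$ and
$$
|\Delta_S-\tau_h(P_\pi)|\ge\delta\quad\text{whenever }\pi=\pi^\circ\text{ outside }S.\tag{8}
$$

### Proof of Theorem 3

Take $\pi^\circ\equiv p^\circ\in I_\epsilon$ with $h(p^\circ)>0$, and fix $S$ as in (8).

*Step 1: weak limits preserve the WATE.* This step uses the idea of Le Cam and Schwartz [19]. Let $\mathcal D$ consist of the laws in $\mathcal P(\epsilon,M_0)$ that have uniform $X$, propensity score $p^\circ$ outside $S$, and a density bounded by one. The dominating measure is Lebesgue measure in $(x,y)$ times counting measure in $a$. The set $\mathcal D$ contains each $P_\pi$ in (8), and $|\tau_h|\le B$ on $\mathcal D$ for some constant $B$.

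Give the densities the weak $L^2$ topology. They lie in the unit ball, and the moment bound controls their tails uniformly. Consequently $\mathcal D$ is compact and metrizable, and $E_Pf(X,A)$ and $E_P\{f(X,A)Y\}$ are continuous in $P$ for bounded $f$. The expectation of a bounded function of $n$ observations is also continuous. Indeed, tensor powers of weakly convergent sequences converge weakly, and the event $\max_i|Y_i|>R$ has probability at most $nM_0/R^2$.

Let $\mathcal K$ be the closure in $\mathcal D\times[-B,B]$ of the pairs $(P_\pi,\tau_h(P_\pi))$ with $\pi$ as in (8). We claim that
$$
(P,t)\in\mathcal K\ \text{ and }\ \pi_P\text{ a step function}\quad\Longrightarrow\quad t=\tau_h(P).\tag{9}
$$
Given $\eta>0$, double robustness with $\pi_P$ provides a sample size and an estimator $T\in[-B,B]$ with maximal risk at most $\eta$. The inequality $|E_{P_\pi}T-\tau_h(P_\pi)|\le\eta$ passes to the closure, giving $|E_PT-t|\le\eta$. Also $|E_PT-\tau_h(P)|\le\eta$. This proves (9).

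*Step 2: embedding a martingale.* Consider a finite binary tree whose nodes have probabilities $\lambda_v>0$ and values $p_v\in I_\epsilon$. Suppose that $p$ is a martingale and that the children $v',v''$ of each internal node $v$ have distinct values. List the internal nodes as $v_1,\dots,v_N$, with parents before children. Let $V_j$ be the set of leaves after the first $j$ splits.

For each $i$, choose finite unions of cells $E_{i,k}$ whose indicators converge weakly to the constant $\lambda_{v_i'}/\lambda_{v_i}$ as $k\to\infty$. It suffices to take approximately this fraction of every cell of $\mathcal Q_k$. Given $k_1,\dots,k_N$, assign the set $S$ to the root and define
$$
S_{v_i'}=S_{v_i}\cap E_{i,k_i},\qquad S_{v_i''}=S_{v_i}\setminus E_{i,k_i}.
$$
Let $\pi^j$ equal $p_v$ on $S_v$ for $v\in V_j$, and $p^\circ$ outside $S$. This step function depends only on $k_1,\dots,k_j$, and it converges weakly to $\pi^{j-1}$ as $k_j\to\infty$.

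Take all limits in this step along a fixed free ultrafilter, so that they exist in compact sets. Define
$$
(P^N,t^N)=(P_{\pi^N},\tau_h(P_{\pi^N})),\qquad (P^{j-1},t^{j-1})=\lim_{k_j}(P^j,t^j).
$$
Every pair lies in $\mathcal K$, and $P^j$ has propensity score $\pi^j$. By (9) and (1),
$$
E_{P^j}\{w(A,\pi^j)(Y-t^jA)\}=0,\qquad j=0,\dots,N.\tag{10}
$$
Write $\operatorname{Lim}=\lim_{k_1}\cdots\lim_{k_N}$, and set
$$
y_v=\frac{\operatorname{Lim}E_{P^N}\{1_{S_v}(Y-t^NA)\}}{\lambda_v|S|},\qquad
z_v=\frac{\operatorname{Lim}E_{P^N}\{1_{S_v}A(Y-t^NA)\}}{\lambda_v|S|}.
$$
Both are martingales on the tree. Since $\operatorname{Lim}|S_v|=\lambda_v|S|$, Cauchy–Schwarz gives
$$
\sum_{v\in V_N}\lambda_vy_v^2\le K:=\frac{(\sqrt{M_0}+B)^2}{|S|}.\tag{11}
$$
The constant $K$ does not depend on the tree.

For $v\in V_j$, the set $S_v$ does not depend on $k_{j+1},\dots,k_N$. We may therefore replace $(P^N,t^N)$ by $(P^j,t^j)$ in the definitions of $y_v$ and $z_v$, and likewise in integrals over $S^c$. Taking limits in (10) shows that
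$$
\sum_{v\in V_j}\lambda_vH(p_v)(z_v-p_vy_v)
$$
does not depend on $j$. Successive sets $V_j$ differ by one split, so $H(p_v)(z_v-p_vy_v)$ is also a martingale.

By (1), its value at a final leaf is $\kappa h(p_v)$, where $\kappa=\Delta_S-t^0$. By (8), $|\kappa|\ge\delta$. Hence at every node
$$
H(p_v)(z_v-p_vy_v)=\kappa\eta_v,\qquad \eta_v:=E\{h(p_{\rm leaf})\mid v\}.\tag{12}
$$

*Step 3: positivity.* Suppose $h(p)=0$ for some $p\in(\epsilon,1-\epsilon)$. Use a tree with one split, from $p$ to $p^\circ$ and a point on the other side of $p$. At the root, the left side of (12) is zero and the right side is not. Thus $h>0$ on $(\epsilon,1-\epsilon)$.

*Step 4: smoothness.* For trees with values in this open interval, (12) reads $z_v=p_vy_v+\kappa G(p_v)\eta_v$. Use the subscript $v$ for moments over the children of $v$. Since $z$ is a martingale,
$$
\operatorname{cov}_v(p,y)=-\kappa\,[E_v\{G(p)\eta\}-G(p_v)\eta_v].
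$$
Cauchy–Schwarz, orthogonality of the increments of $y$, and (11) give
$$
\sum_{v\text{ internal}}\lambda_v\frac{[E_v\{G(p)\eta\}-G(p_v)\eta_v]^2}{\operatorname{var}_v(p)}\le\frac K{\delta^2}.\tag{13}
$$

Fix $[\ell,u]\subset(\epsilon,1-\epsilon)$ and any grid $\ell=x_0<\dots<x_{m+1}=u$ containing the midpoint $x_*$. Let $p$ be the nearest-neighbor martingale on this grid, started at $x_*$, absorbed at the endpoints and stopped after $J$ steps. Let $L$ be the affine function that agrees with $h$ at $\ell$ and $u$, and put $f=GL$. As $J\to\infty$, we have $\eta_v\to L(p_v)$ at each fixed node.

For the walk run until absorption, apply (3) to the function $|\cdot-x_i|$ and sum over all steps. Only steps taken from $x_i$ contribute, so
$$
\sum_{v:p_v=x_i}\lambda_v\operatorname{var}_v(p)=\tfrac12(x_{i+1}-x_{i-1})\gamma(x_i),\qquad \gamma(x)=\frac{u-\ell}2-|x-x_*|.
$$
Fatou's lemma in (13), together with (3), now yields
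$$
\sum_{i=1}^m\gamma(x_i)(x_{i+1}-x_{i-1})f[x_{i-1},x_i,x_{i+1}]^2\le\frac{2K}{\delta^2}.\tag{14}
$$

On any $[\ell',u']\subset(\ell,u)$, the function $\gamma$ is bounded below. Consider grids that contain $\ell'$ and $u'$. Consecutive chord slopes of $f$ differ by $(x_{i+1}-x_{i-1})f[x_{i-1},x_i,x_{i+1}]$. By (14) and Cauchy–Schwarz, their total variation within $[\ell',u']$ is bounded independently of the grid. Their weighted average is the fixed number $f[\ell',u']$, so the slopes themselves are bounded. Since the grid is arbitrary, $f$ is locally Lipschitz.

Next take equally spaced grids with mesh tending to zero. The piecewise constant functions with values $2f[x_{i-1},x_i,x_{i+1}]$ converge to $f''$ as distributions, by summation by parts and continuity of $f$. By (14) they are locally bounded in $L^2$. Hence $f''$ is locally square integrable on $(\ell,u)$. Since $f>0$ and $h(p)=p(1-p)L(p)/f(p)$, Condition (S) holds on $(\ell,u)$. The interval was arbitrary. $\Box$

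### Proof of the second part of Theorem 5

*Step 1: two mixing distributions.* For $p_-<p_+$ in $I_\epsilon$, put $q(z)=(z-p_-)(p_+-z)$. We first show that, for some such pair, $h$ is not in the span of $1$, $z$ and $Hq$ on $[p_-,p_+]$.

Otherwise, on each such interval $HQ=L$, where $Q(z)=z(1-z)+\kappa q(z)$ for some $\kappa$ and $L$ is the chord of $h$. In particular, $G=Q_0/L_0$ on the whole of $I_\epsilon$. Every subinterval then gives the polynomial identity $QL_0=Q_0L$.

Since $G$ is not affine, either $L_0$ is nonconstant and does not divide $Q_0$, or $L_0$ is constant and $Q_0$ has degree two. In both cases $L$ is proportional to $L_0$. Taking $p_-=\epsilon$ forces $L=L_0$, so $h(p_+)=L_0(p_+)$ for all $p_+$. This makes $h$ affine, a contradiction.

Fix a suitable pair. By linear algebra, some finitely supported signed measure on $[p_-,p_+]$ annihilates $1$, $z$ and $Hq$, but not $h$. Its normalized positive and negative parts are probability measures $\nu_1,\nu_0$ satisfying
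$$
\int z\,d(\nu_1-\nu_0)=\int Hq\,d(\nu_1-\nu_0)=0,\qquad \rho:=\int h\,d(\nu_1-\nu_0)\ne0.\tag{15}
$$

*Step 2: random propensity scores.* Put $M=M_0/\epsilon$, and suppose that $R_n(\mathcal M,\pi^*;M)=O(r_n)$ for every $\pi^*$. The propensity scores form a complete metric space in $L^2$. By Baire's theorem, for some $K$ the set
$$
\mathcal U=\{\pi^*:R_n(\mathcal M,\pi^*;M)<Kr_n\text{ for all }n\}
$$
is dense in an open ball, say with center $\pi^\circ$. Choose $S$ satisfying (8) and so small that every modification of $\pi^\circ$ on $S$ lies in this ball.

We use random perturbations on many cells, as in [17, 20]. Divide $S$ into $k$ equal cells $S_i$, where $k$ is a power of two. For $\nu\in\{\nu_0,\nu_1\}$, draw independent pairs $(Z_i,W_i)$ such that $Z_i\sim\nu$, $W_i\in\{p_-,p_+\}$ and $W_i$ has conditional mean $Z_i$. Let $\zeta=Z_i$ and $\pi=W_i$ on $S_i$, and let both equal $\pi^\circ$ outside $S$. By (15), the distribution of $\pi$ is the same for both choices of $\nu$.

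Writing $\mathbb E$ for expectation over all random draws, define
$$
\Psi_k(\nu)=\mathbb E\,E_{P_\pi}[w(A,\zeta)\{Y-\tau_h(P_\pi)A\}].
$$
The inner expectation equals
$$
\int H(\zeta)\big[(\pi-\zeta)m_0+(1-\zeta)\pi\{\Delta-\tau_h(P_\pi)\}\big]\,dx,\tag{16}
$$
where $m_0$ is the baseline regression under $P_\pi$. The expected contribution from $S^c$ does not depend on $\nu$.

Given $W_i$, the variable $Z_i$ is independent of $\pi$. With $u_i^\pm=\mathbb E(\int_{S_i}m_0\mid W_i=p_\pm)$, it follows that
$$
\mathbb E\Big\{(W_i-Z_i)\int_{S_i}m_0\ \Big|\ Z_i=z\Big\}=q(z)\,\frac{u_i^+-u_i^-}{p_+-p_-}.
$$
The numbers $u_i^\pm$ do not depend on $\nu$. By (15), neither does the expectation of the first term in (16).

By the law of large numbers, the bounded variable $\tau_h(P_\pi)$ converges in probability to a constant $t$ as $k\to\infty$. By (8), $|\Delta_S-t|\ge\delta$. The expected contribution of the second term over $S$ tends to $|S|(\Delta_S-t)\int h\,d\nu$. Therefore
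$$
\lim_k|\Psi_k(\nu_1)-\Psi_k(\nu_0)|\ge|S|\delta|\rho|>0.\tag{17}
$$

*Step 3: double robustness makes $\Psi_k$ small.* Fix $n$ and condition on $\zeta$, which has finitely many possible values. Constants in this step depend only on $h$, $\epsilon$ and $M_0$. Choose $\pi^*\in\mathcal U$ with $\|\pi^*-\zeta\|\le1/k$. Choose a corresponding estimator $T$ with maximal risk at most $Kr_n$, truncated to the bounded range of $\tau_h$.

The regression $m_0$ may depend on all the $W_i$, so the mixture of sample distributions need not be close to a product. We handle this by conditioning on additional observations, a decoupling device used by Montanari [21].

Given $\pi$, draw $O_1,O_2,\dots$ independently from $P_\pi$. Let $\bar P_s$ be the conditional mean of $P_\pi$ given $O_1,\dots,O_s$. Its densities $\bar f_s$ form a martingale in the unit ball of $L^2$. For any integer $J\ge1$, there is thus a nonrandom $s<Jn$ such that
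$$
\mathbb E\|\bar f_{s+i}-\bar f_s\|^2\le1/J,\qquad 0\le i\le n.
$$
Splitting the integral at $|y|=J^{1/5}$ and using the moment bound gives $\mathbb E\|\bar f_{s+i}-\bar f_s\|_1\le cJ^{-2/5}$. Replacing one factor at a time shows that the conditional law of $(O_{s+1},\dots,O_{s+n})$ given $O_1,\dots,O_s$ is within expected total variation distance $cnJ^{-2/5}$ of $\bar P_s^{\,n}$.

The propensity score of $\bar P_s$ is $\bar\pi=\mathbb E(\pi\mid O_1,\dots,O_s)$. One observation has mutual information at most $\log2+\frac12\log M_0$ with $\pi$, because $X$ is independent of $\pi$, $A$ is binary and the errors are standard normal. The $W_i$ are independent given $\zeta$, so their mutual informations with $(O_1,\dots,O_s)$ sum to at most $cs$. Pinsker's inequality gives
$$
\mathbb E\|\bar\pi-\zeta\|^2\le cJn/k.
$$

Form $P^*$ from $\bar P_s$ by changing the propensity score to $\pi^*$ and keeping the conditional law of $Y$ given $(A,X)$. Then $P^*\in\mathcal P(\epsilon,M)$, and its total variation distance from $\bar P_s$ is at most $\|\pi^*-\bar\pi\|$. Apply $T$ to $O_{s+1},\dots,O_{s+n}$. Its risk bounds under $P_\pi$ and under $P^*$ imply
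$$
\mathbb E|\tau_h(P_\pi)-\tau_h(P^*)|\le2Kr_n+e,\qquad e=cn\{J^{-2/5}+\sqrt{Jn/k}\}.
$$

In the definition of $\Psi_k$, we may therefore replace $\tau_h(P_\pi)$ by $\tau^*=\tau_h(P^*)$ at a cost of at most $c(Kr_n+e)$. Since $\tau^*$ is a function of $O_1,\dots,O_s$, we may then replace $P_\pi$ by $\bar P_s$ at no cost. By Cauchy–Schwarz, $E_{\bar P_s}\{w(A,\zeta)(Y-\tau^*A)\}$ is within $c(\|\bar\pi-\pi^*\|+\|\zeta-\pi^*\|)$ of
$$
E_{P^*}\{w(A,\pi^*)(Y-\tau^*A)\}=0.
$$
Averaging over $\zeta$ gives $|\Psi_k(\nu)|\le c(Kr_n+e)$ for both choices of $\nu$. Letting $k\to\infty$, then $J\to\infty$, and finally $n\to\infty$ contradicts (17). $\Box$
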